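# Robust Causal Coarsening

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Causal Coarsening Theorem of Chalupka, Perona and Eberhardt says that images which predict a behavior equally almost always have the same causal effect on it. It concerns exact ties among finitely many images, whereas learning algorithms form approximate clusters in very large or continuous spaces. We prove a coarsening theorem for such clusters. If each cluster has probability at least $\Lambda$ times the spread of its predictions, then one experiment per cluster recovers the causal effect with error $O(\Lambda^{-1/2}\operatorname{polylog}\Lambda)$, on average over the distribution of the confounder. The bound holds for all mechanisms with bounded overlap and for all such clusterings at once. It does not depend on the image space or the number of clusters, and its exponent is optimal. We deduce that exact coarsening holds, on any standard Borel image space, on the singular part of the distribution of the prediction. We also show that it can fail on the absolutely continuous part whenever the observational classes there are nontrivial.

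## 1 INTRODUCTION

Experiments are expensive and observations are cheap. Causal feature learning (Chalupka et al., 2015) exploits this by grouping images $I$ according to the observed probability of a behavior $T$, and then experimenting on one image from each group. Its justification is the Causal Coarsening Theorem (CCT): outside a null set of models, images with equal $P(T\mid I)$ have equal causal effects, even under hidden confounding.

A statement about exact equality says nothing about images whose predictions are merely close. Moreover, the proof excludes one null set for each pair of images, which is impossible in a continuous space. This article makes three contributions.

- We prove a Robust Causal Coarsening Theorem (Theorem 3). It bounds the causal error of a clustering by an observable quantity, at a rate that is optimal up to logarithms and independent of the number of images.
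- We determine how far exact coarsening extends to continuous image spaces (Theorems 5 and 6).
- We obtain an error guarantee for causal feature learning with approximate clusters (Corollary 7).

### 1.1 PREVIOUS WORK

Chalupka et al. (2015) prove the CCT for finite spaces by the polynomial method of Meek (1995). Their statement fixes the observational partition. If "almost all" refers to the measure on that constrained set of models, the statement fails (Appendix 7). The version we strengthen is their Auxiliary Theorem, in which the exceptions are null in the full parameter space.

Chalupka et al. (2016) also aggregate the effect variable. Chalupka et al. (2017) give a version for fixed causal and confounding partitions, and we take from that line of work the device of fixing the mechanisms and varying only the distribution of the confounder. Kinney and Watson (2020) treat expected utilities. Huang et al. (2025) raise the question of continuous variables and approach it by binning. All of these coarsening theorems are measure-zero statements about exact ties. For the related faithfulness assumption, Uhler et al. (2013) show that near-violations can occupy a large volume although exact violations are null.

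The closest geometric relative of Theorem 5 that we know is due to Tasso (2025), who shows that singularity of typical orthogonal projections of a measure forces their almost sure injectivity. In our setting the predictions are nonlinear in the parameter, and two of them can be tangent.

Our proof borrows several ideas. The treatment of crossings goes back to Marstrand (1954). Counting tangencies in rectangles, with random sampling, follows Wolff (2000), and turning tangencies into double crossings follows Pramanik et al. (2022). Lemma 10 is a quantitative relative of the converse of Pansu's theorem (De Philippis et al., 2022). Its local step is an entropy form of the iteration argument of Christ (1998); compare the Heisenberg Loomis–Whitney inequality of Fässler et al. (2020). Its summation over scales is in the spirit of Hochman and Shmerkin (2012) and Guth (2015). Apart from textbook facts, the only result used without proof is a cutting theorem of Sharir and Zahl (2017), stated in Section 5.2.

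### 1.2 APPROXIMATE COARSENING: AN EXAMPLE

Let the hidden variable $H\in\{0,1\}$ have $P(H=1)=t$. There are two images $x$ and $y$, with $P(x\mid H=1)=2/3$ and $P(x\mid H=0)=1/3$. Let

$$P(T=1\mid x,H)=\tfrac H2,\qquad P(T=1\mid y,H)=\tfrac H2+\tfrac16 .$$

The causal effects of the two images differ by $1/6$ for every $t$. Their predictions satisfy

$$P(T=1\mid y)-P(T=1\mid x)=\frac{(2t-1)^2}{3(1+t)(2-t)} .$$

The CCT fails only at $t=1/2$. However, the predictions are within $1/\Lambda$ of each other whenever $|2t-1|\le\Lambda^{-1/2}$, which is a set of measure $\Lambda^{-1/2}$. We will show that, up to logarithms, no image space behaves worse than this one.

## 2 A THEORY OF ROBUST COARSENING

### 2.1 GENERATIVE MODELS AND CLUSTERS

The hidden variables are collected in $H\in\{1,\dots,K\}$, where $K\ge2$. Their distribution $\gamma$, the *prior*, lies in the open simplex. Averages over $\gamma$ and "almost every $\gamma$" refer to the uniform distribution on the simplex.

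The image space $\mathcal I$ is any standard Borel space. The *mechanisms* are Borel functions $\alpha_h(x)=P(T=1\mid I=x,H=h)$ and densities $\beta_h(x)$ of $P(I\mid H=h)$ with respect to a common measure. They are *positive* if $\beta_h(x)>0$ for all $h,x$. They have *overlap* $\Gamma$ if, in addition, $\beta_h(x)\le\Gamma\beta_{h'}(x)$ for all $h,h',x$. The mechanisms are not assumed to be smooth or generic. We write $P_\gamma$ for probabilities in the resulting model.

**Definition 1 (Score, Causal Effect).** The *score* and the *causal effect* of an image $x$ are

$$o_\gamma(x)=P_\gamma(T=1\mid I=x)=\frac{\sum_h\gamma_h\beta_h(x)\alpha_h(x)}{\sum_h\gamma_h\beta_h(x)},$$

$$c_\gamma(x)=P_\gamma(T=1\mid man(I=x))=\sum_h\gamma_h\alpha_h(x).$$

Their level sets form the *observational* and the *causal partition*.

**Definition 2 (Dense Clustering, Causal Error).** A *clustering* is a countable family $\mathcal X$ of disjoint Borel sets of images of positive probability. The *width* of a cluster $X$ is the diameter of $o_\gamma(X)$. The clustering is *$\Lambda$-dense* if $P_\gamma(X)\ge\Lambda\cdot\operatorname{width}(X)$ for every $X\in\mathcal X$. Its *causal error* is

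$$\operatorname{Err}_\gamma(\mathcal X)=\sum_{X\in\mathcal X}\frac1{P_\gamma(X)}\iint_{X\times X}|c_\gamma(x)-c_\gamma(y)|\,dP_\gamma(x)\,dP_\gamma(y).$$

This is the mean absolute error made by giving every clustered image the causal effect of one random representative of its cluster. Whether a clustering is $\Lambda$-dense depends only on the observational distribution.

### 2.2 THE ROBUST CAUSAL COARSENING THEOREM

**Theorem 3 (Robust Causal Coarsening).** *There are an absolute constant $C_0$ and constants $C_\Gamma$, depending only on $\Gamma$, such that the following hold for all $\Lambda\ge2$.*

1. *For any image space and any mechanisms with overlap $\Gamma$, there is a Borel function $\mathcal E_\Lambda$ of the prior such that $\operatorname{Err}_\gamma(\mathcal X)\le\mathcal E_\Lambda(\gamma)$ for every $\gamma$ and every clustering that is $\Lambda$-dense at $\gamma$, and*
$$\mathbb E_\gamma\,\mathcal E_\Lambda(\gamma)\le C_\Gamma K\,\frac{(\log\Lambda)^{C_0}}{\sqrt\Lambda}.$$
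2. *For each $K$ there is a fixed model with two images and overlap $2$ in which any such function has mean at least $c_K/\sqrt\Lambda$, where $c_K>0$.*

The proof is in Appendix 5. As one coordinate of the prior varies, the score of each image traces a curve. Causally different images can share a narrow cluster only where their curves nearly cross or nearly touch. A maximal inequality controls the crossings. Curve cutting controls the tangencies at the optimal rate, but loses logarithms of the scale. Since clusters can be arbitrarily narrow, that loss is unbounded, and an entropy argument is needed to remove it.

An observational class of positive probability has width zero, so it is $\Lambda$-dense for every $\Lambda$. On a finite image space, letting $\Lambda\to\infty$ therefore gives the CCT for all positive mechanisms and almost every prior. Fubini's theorem then gives the Auxiliary Theorem of Chalupka et al. (2015).

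### 2.3 EXACT COARSENING IN CONTINUOUS SPACES

In a continuous space every observational class may have probability zero. What matters then is the distribution $\rho$ of the score $o_\gamma(I)$.

**Definition 4 (Singular Score).** Let $J_n(u)$ be the half-open dyadic interval of length $2^{-n}$ containing $u$. A score $u$ is *singular* if $2^n\rho(J_n(u))\to\infty$. The set of singular scores is denoted by $S$.

By the differentiation theorem for measures, $S$ is Lebesgue null and $\rho$ is absolutely continuous on its complement. Thus $S$ carries both the atoms and the singular continuous part of $\rho$.

**Theorem 5 (Exact Causal Coarsening).** *Fix any image space and any positive mechanisms. For almost every prior there is a $P_\gamma$-null set of images outside of which*

$$o_\gamma(x)=o_\gamma(y)\in S\quad\Longrightarrow\quad c_\gamma(x)=c_\gamma(y).$$

To state the converse, let $\operatorname{mix}(\gamma)$ be the probability that $\operatorname{Var}(c_\gamma(I)\mid o_\gamma(I))>0$. This is the mass of the observational classes on which coarsening fails. For a joint distribution $P$ of $(I,T)$, let $U(P)$ be the probability that the score is not singular and that the conditional law of $I$ given the score is not a point mass. Theorem 5 gives $\operatorname{mix}(\gamma)\le U(P_\gamma)$ for almost every $\gamma$. The next theorem shows that this bound is sharp near every observational distribution.

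**Theorem 6 (Converse).** *For every joint distribution $P$ of $(I,T)$ there are mechanisms with $K=2$ and overlap $4$, and a prior $\gamma^*$ that generates $P$, such that*

$$\liminf_{\gamma\to\gamma^*}\operatorname{mix}(\gamma)\ge U(P).$$

In particular, if $U(P)>0$ then coarsening fails for an open set of priors. Both theorems are proved in Appendix 6.

## 3 CAUSAL FEATURE LEARNING WITH APPROXIMATE CLASSES

Algorithm 1 of Chalupka et al. (2015) measures the causal effect of one representative of each observational class and copies it to the rest of the class. Suppose it is run on approximate classes, with random representatives.

**Corollary 7 (One Experiment per Cluster).** *Assume overlap $\Gamma$ and let $0<\ell\le1/3$. The causal errors of all clusterings whose widths sum to at most $\ell$ are bounded by one function of $\gamma$, whose mean is $O_\Gamma\big(K\ell^{1/3}\log^{C_0}(1/\ell)\big)$.*

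*Proof.* The clusters that are not $\Lambda$-dense have total probability at most $\Lambda\ell$. Hence the error is at most $\Lambda\ell+\mathcal E_\Lambda(\gamma)$. Take $\Lambda=\ell^{-2/3}$. ∎

For example, suppose that a learned predictor is uniformly within $w$ of the score and varies by at most $w$ on each of $k$ clusters. Then we may take $\ell=3kw$. The labels are accurate once $kw$ is small, however many images there are.

## 4 DISCUSSION

The ratio of a cluster's probability to its width controls its causal homogeneity. Exact ties are the limit in which this ratio is infinite. Where the score has a density the ratio stays finite, and Theorem 6 shows that even exact ties then carry no guarantee.

Some questions remain open. We do not know whether the logarithms in Theorem 3 are needed. We have not optimized the dependence on $K$ and $\Gamma$, and we do not claim that the exponent in Corollary 7 is sharp. As in the original theorem, the confounder takes finitely many values. Positivity cannot be dropped (Appendix 7).

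## 5 APPENDIX: PROOF OF THE ROBUST CAUSAL COARSENING THEOREM

We first prove a one-parameter statement. Let $\mu$ be a probability measure on $\mathcal I$. To each image attach, in a Borel way, a function

$$f_x(t)=\frac{tqa_1+(1-t)a_0}{tq+1-t},\qquad a_0,a_1\in[0,1],\quad q\in[1/\Gamma,\Gamma],\tag{1}$$

where $a_0,a_1,q$ depend on $x$. Constants in $\lesssim$ depend only on $\Gamma$, and exponents of logarithms are absolute.

On the interval $I^*=[-\frac1{2\Gamma^2},1+\frac1{2\Gamma^2}]$ the denominator in (1) is at least $1/(2\Gamma)$. Let $\|\cdot\|$ be the $C^3$ norm on $I^*$, so that $\|f_x\|\lesssim1$. For a pair of images we write $g=f_x-f_y$. Multiplying $g$ by the two denominators gives a polynomial of degree at most two, which is controlled by its value and first two derivatives at any point. Hence $g$ vanishes identically or has at most two zeros, and

$$\|g\|\lesssim|g(t)|+|g'(t)|+|g''(t)|\qquad(t\in I^*).\tag{2}$$

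**Auxiliary Theorem.** *For $\Lambda\ge2$ there is a Borel function $e$ on $[0,1)$ with $\int_0^1e\,dt\lesssim\Lambda^{-1/2}(\log\Lambda)^{C_0}$ and the following property. For every $t$ and every family of disjoint Borel sets $X$ of positive measure with $\mu(X)\ge\Lambda\operatorname{diam}\{f_x(t):x\in X\}$,*

$$\sum_X\frac1{\mu(X)}\iint_{X\times X}\|f_x-f_y\|\,d\mu\,d\mu\le e(t).\tag{3}$$

We need some notation. A *scale* is a number $s\in\{1,\frac12,\frac14,\dots\}$. A *window* at scale $s$ is a dyadic interval $[\tau,\tau+s)\subset[0,1)$. The *cells* over this window are the sets

$$R=\{x:\ |f_x(\tau)-is^2|\le As^2,\ \ |f'_x(\tau)-js|\le As\},\qquad i,j\in\mathbb Z .$$

Cells are indexed by their window and by $(i,j)$, and cells of measure zero are omitted from sums. Fix $A=A(\Gamma)$ large enough. Taylor's theorem gives the following facts.

- If $|g(t)|\le s^2$ and $|g'(t)|\le s$ at some $t$ in the window, then $x$ and $y$ share a cell over it. At scale $1$, one cell contains all images.
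- If $x$ and $y$ share a cell, then $|g|\lesssim s^2$ and $|g'|\lesssim s$ throughout its window.
- Each image lies in $\lesssim1$ cells over each window. Hence $\sum_R\mu(R)\lesssim1/s$ at scale $s$.

Define

$$d_R(x)=\frac1{\mu(R)}\int_R\|f_x-f_y\|\,d\mu(y),\qquad V(R)=s\int_Rd_R\,d\mu .$$

Then $\|f_x-f_y\|\le d_R(x)+d_R(y)$, and $\sum_RV(R)\lesssim1$ at each scale.

### 5.1 CROSSINGS

**Lemma 8.** *There is a Borel function $e$ satisfying (3) such that*

$$\int_0^1e\,dt\lesssim\sum_s\ \sum_{R\text{ at scale }s}V(R)\,\min\Big\{1,\sqrt{\frac{\mu(R)}{\Lambda s^2}}\Big\}.\tag{4}$$

*Proof.* For $x\in R$, let $\zeta_{R,x}$ be the integral, over $y\in R$ with $f_y\ne f_x$, of the counting measure on the zeros of $f_x-f_y$ in $I^*$. Its mass is at most $2\mu(R)$. Let $\zeta^*_{R,x}$ be its Hardy–Littlewood maximal function. For a large $C=C(\Gamma)$, put

$$M_R(x,t)=C\Big(\frac{\mu(R)}{s^2}+\frac{\zeta^*_{R,x}(t)}s\Big),$$

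$$e(t)=2\sum_R\int_Rd_R(x)\min\Big\{1,\frac{M_R(x,t)}\Lambda\Big\}\,d\mu(x).\tag{5}$$

The sum runs over the cells, at all scales, whose window contains $t$.

Fix $t$ and one of the sets $X$, and let $w=\mu(X)/\Lambda\in(0,1]$. Every pair in $X$ has $|g(t)|\le w$. Let $s(x,y)$ be the smallest scale that is at least $\max\{\sqrt w,\min(1,|g'(t)|)\}$. It is symmetric in $x$ and $y$, and the pair shares a cell at this scale over the window containing $t$. Therefore

$$\iint_{X\times X}\|g\|\,d\mu\,d\mu\le2\sum_R\int_{X\cap R}d_R(x)\,\mu\{y\in X\cap R:s(x,y)=s\}\,d\mu(x),$$

where $s$ denotes the scale of $R$.

We claim that the inner measure is at most $wM_R(x,t)$. Let $c=c(\Gamma)\le1/4$ be small. If $w\ge cs^2$, the first term of $M_R$ suffices. If $w<cs^2$, the minimality of $s(x,y)$ forces $|g'(t)|>s/2$. Since $|g''|\lesssim1$ and $c$ is small, the interval $[t-4w/s,t+4w/s]$ lies in $I^*$ and $|g'|>s/4$ on it. So $g$ has a zero in this interval, and the measure of such $y$ is at most $(8w/s)\zeta^*_{R,x}(t)$. This proves the claim.

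The inner measure is also at most $\mu(X)=\Lambda w$. Dividing by $\mu(X)$ and summing over the disjoint sets $X$ gives (3).

On a window $\omega$ of length $s$, the weak $(1,1)$ maximal inequality gives $\int_\omega(\zeta^*_{R,x})^{1/2}dt\lesssim(s\mu(R))^{1/2}$. Thus

$$\int_\omega\big(M_R(x,t)/\Lambda\big)^{1/2}\,dt\lesssim s\sqrt{\frac{\mu(R)}{\Lambda s^2}} .$$

Since $\min(1,z)\le\min(1,\sqrt z)$, integrating (5) gives (4). ∎

### 5.2 TANGENCIES AT COARSE SCALES

We use the following result.

**Cutting Theorem (Sharir and Zahl, 2017).** *Any $n\ge2$ real algebraic plane curves of degree at most $D$, no two of which share a component, can be cut into $O_D(n^{3/2}\log^{O_D(1)}n)$ Jordan arcs, any two of which meet in at most one point.*

**Lemma 9.** *At scale $s$, for $s^2\le a\le1$,*

$$\sum_{R:\ a\le\mu(R)<2a}V(R)\lesssim s\,a^{-1/2}\log^{O(1)}(2/s).$$

*Proof.* Let $A_1=A_1(\Gamma)$ be large. Pairs with $\|g\|<A_1s$ contribute $\lesssim s^2\sum_R\mu(R)\lesssim s$. The other pairs fall into $\lesssim\log(2/s)$ ranges $\delta\le\|g\|<2\delta$, with $A_1s\le\delta\lesssim1$. Fix one range and call its members *$\delta$-pairs*.

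We first show that, for any $n\ge2$ images,

$$\#\{\text{cells at scale }s\text{ containing a }\delta\text{-pair of these images}\}\lesssim\delta^{-1}n^{3/2}\log^{O(1)}n.\tag{6}$$

Choose $\xi\in(2As^2,3As^2)$ so that, among the given images, no function $f_y+\xi$ equals a function $f_x$. The graphs of the distinct functions among the $f_x$ and the $f_x+\xi$ lie on at most $2n$ distinct lines and irreducible hyperbolas. Cut these curves as in the Cutting Theorem.

Consider a $\delta$-pair in a cell over $[\tau,\tau+s)$. We have $|g(\tau)|\le2As^2$ and $|g'(\tau)|\le2As$. For large $A_1$, inequality (2) gives $|g''(\tau)|\gtrsim\delta$. Order the pair so that $g''(\tau)>0$. Since $|g'''|\le2\delta$, we have $g''\gtrsim\delta$ on a neighborhood of $\tau$ in $I^*$ of radius $\gtrsim1$.

Let $r=A_2s/\delta$. If we choose $A_2=A_2(\Gamma)$ large, and then $A_1$ large, the points $\tau\pm r$ lie in this neighborhood and Taylor's theorem gives

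$$g(\tau\pm r)>3As^2>\xi>g(\tau).$$

So the graphs of $f_x$ and $f_y+\xi$ meet twice over $[\tau-r,\tau+r]$. One of them must be cut there, and we charge the cell to that cut. A cut on $f_x$ or $f_x+\xi$ is charged only by cells that contain $x$ and whose windows start within $r$ of its abscissa. There are $\lesssim1/\delta$ such cells. This proves (6).

Now draw $n=\max\{2,\lfloor1/(4a)\rfloor\}$ images independently from $\mu$. Let $p_R$ be the $\mu\otimes\mu$ measure of the $\delta$-pairs in $R$. If $\mu(R)<2a$, the probability that exactly two draws fall in $R$ and form a $\delta$-pair is

$$\binom n2p_R(1-\mu(R))^{n-2}\gtrsim n^2p_R .$$

Taking expectations in (6) gives $\sum p_R\lesssim\delta^{-1}a^{1/2}\log^{O(1)}(2/s)$, the sum being over the cells in the statement. The $\delta$-pairs contribute at most $2s\delta a^{-1}\sum p_R$ to $\sum V(R)$. Summing over the ranges completes the proof. ∎

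### 5.3 TANGENCIES AT FINE SCALES

The next lemma concerns two families of curves with different curvatures. If a typical curve of each family touches the other family at many times, then the contacts must be spread over many cells.

**Lemma 10.** *There are absolute constants $\varepsilon,c>0$ with the following property. Let $0<r\le1$ and $B\ge1$. Let $(t,F,G,R)$ be random, with $t\in[0,1)$, $F,G\in C^2[0,1]$, and a label $R$ taking at most $N$ values. Suppose that:*

1. *$|F''|\le\varepsilon$ and $|G''-1|\le\varepsilon$ on $[0,1]$;*
2. *$|F(t)-G(t)|\le r^2$ and $|F'(t)-G'(t)|\le r$;*
3. *the laws of $(t,F)$ and of $(t,G)$ are each at most $B$ times the product of Lebesgue measure with some probability measure;*
4. *any two outcomes with the same label satisfy $|t-\tilde t|\le r$, $|F(t)-\tilde F(t)|\le r^2$ and $|F'(t)-\tilde F'(t)|\le r$.*

*Then $N\ge cB^{-10}r^{-15/4}$.*

*Proof.* Write $\mathsf H$ for Shannon entropy and $\mathsf h$ for differential entropy. All $O(1)$ terms are absolute. In particular, they do not depend on the integer $L$ introduced in Step 2.

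*Step 1: a local inequality.* For $Z=(z,u,p)\in\mathbb R^3$ put

$$\pi_0Z=(u-zp,\ p),\qquad\pi_1Z=\pi_0Z+(z^2/2,\ -z).$$

Thus $\pi_iZ$ is the value and slope at $0$ of the function with constant second derivative $i$ that has value $u$ and slope $p$ at $z$. Both maps $Z\mapsto(z,\pi_iZ)$ are volume-preserving bijections.

Let $Z$ be random, with bounded density, bounded support and $z\in[0,2]$. Put $\eta_i=\mathsf h(z\mid\pi_iZ)$. We claim that

$$\mathsf h(Z)\ge2\eta_0+3\eta_1-O(1).\tag{7}$$

Let $\hat Z$ be a conditionally independent copy of $Z$ given $\pi_1Z$, with first coordinate $\hat z$. Then $\mathsf h(\hat z\mid Z)=\eta_1$ and

$$\pi_0\hat Z=\pi_0Z+\big((z^2-\hat z^2)/2,\ \hat z-z\big).$$

As a function of $(z,\hat z)$, the last term is injective off the diagonal and has Jacobian $|z-\hat z|$. Hence

$$\mathsf h(\pi_0Z)=\mathsf h(\pi_0\hat Z)\ge\mathsf h(\pi_0\hat Z\mid\pi_0Z)=\eta_0+\eta_1+\mathbb E\log|z-\hat z| .$$

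Apply Gibbs' inequality to $\hat z-z$ given $Z$, comparing with the density proportional to $|v|^{-1/2}$ on $[-2,2]$. This gives $\eta_1\le\frac12\mathbb E\log|z-\hat z|+O(1)$. Since $\mathsf h(Z)=\mathsf h(\pi_0Z)+\eta_0$, inequality (7) follows.

*Step 2: scales.* Let $L\ge2$ be an integer, $\varepsilon=L^{-2}$ and $r_j=L^{-j}$. We may assume $r\le\varepsilon$, since otherwise the conclusion holds for small $c$. Let $n$ be the largest integer with $r_{n+1}\ge r$. Let $t_j$ be $t$ rounded down to a multiple of $r_j$. Define $W_j=(t_j,u_j,p_j)$, where $u_j$ is $F(t_j)$ rounded down to a multiple of $r_j^2$, and $p_j$ is $F'(t_j)$ rounded down to a multiple of $r_j$.

By Taylor's theorem, for $j\le n$, each of $R$, $W_{j+1}$ and $(t_j,G)$ determines $W_j$ up to $O(1)$ possibilities. Thus the $W_j$ with $j\le n$ have finite entropy, and

$$\mathsf H(W_n)\le\log N+O(1),\qquad\mathsf H(W_j\mid W_{j+1})=O(1),\qquad\mathsf H(W_j\mid t_j,G)=O(1).\tag{8}$$

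Let $D_j(F)=2\log L-\mathsf H(t_{j+2}\mid t_j,F)$, and define $D_j(G)$ likewise. By hypothesis 3, the relative entropy of the law of $(t,F)$ with respect to $dt\otimes\operatorname{law}(F)$ is at most $\log B$. So the nonnegative numbers $\log L-\mathsf H(t_{j+1}\mid t_j,F)$ sum to at most $\log B$. Each $D_j(F)$ is the sum of two consecutive ones. The same holds for $G$, and so

$$\sum_jD_j(F)\le2\log B,\qquad\sum_jD_j(G)\le2\log B.\tag{9}$$

*Step 3: the gain at one scale.* Fix $j<n$. Put $\sigma=(t-t_j)/r_j$ and

$$\Phi(v)=r_j^{-2}\big(F(t_j+r_jv)-u_j-p_jr_jv\big),\qquad v\in[0,1].$$

Define $\Psi$ by the same formula with $G$ in place of $F$. Then $\Phi$ and $\Phi'$ are $O(1)$, $|\Phi''|\le\varepsilon$ and $|\Psi''-1|\le\varepsilon$. Since $r\le\varepsilon r_j$, the values and slopes of $\Phi$ and $\Psi$ at $\sigma$ differ by at most $\varepsilon$. Let

$$Z=(z,u,p)=(\sigma,\Phi(\sigma),\Phi'(\sigma))+\varepsilon\xi,$$

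where $\xi$ is uniform on $[0,1]^3$ and independent of everything else. The noise makes all the differential entropies below finite. We have

$$\pi_0Z=(\Phi(0),\Phi'(0))+O(\varepsilon),\qquad\pi_1Z=(\Psi(0),\Psi'(0))+O(\varepsilon).$$

The function $\Psi$ is determined by $(G,W_j)$, so $\mathsf h(\pi_1Z\mid G,W_j)\le2\log\varepsilon+O(1)$. The noise in the last two coordinates gives $\mathsf h(Z\mid G,W_j)\ge\mathsf h(z\mid G,W_j)+2\log\varepsilon$. Subtracting, and using that conditioning reduces entropy,

$$\mathsf h(z\mid\pi_1Z,W_j)\ge\mathsf h(z\mid\pi_1Z,G,W_j)\ge\mathsf h(z\mid G,W_j)-O(1).$$

Next, $(z,W_j)$ determines $t_{j+2}$ up to $O(1)$ possibilities, and $\mathsf h(z\mid t_{j+2},G,W_j)\ge\log\varepsilon$. Together with (8), this gives

$$\mathsf h(z\mid G,W_j)\ge\mathsf H(t_{j+2}\mid G,W_j)+\log\varepsilon-O(1)\ge-D_j(G)-O(1).$$

The same argument applies to $\pi_0$ and $F$. Applying (7) conditionally on $W_j$, we obtain

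$$\mathsf h(Z\mid W_j)\ge-2D_j(F)-3D_j(G)-O(1).\tag{10}$$

On the other hand, suppose that $W_j$ and $W_{j+1}$ are given. Then $z$ and $p$ lie in known intervals of length $O(1/L)$, and $u$ is within $O(1/L^2)$ of a known affine function of $z$. So $Z$ lies in a set of volume $O(L^{-4})$, and

$$\mathsf h(Z\mid W_j)\le\mathsf H(W_{j+1}\mid W_j)-4\log L+O(1).\tag{11}$$

*Step 4: summation.* Combining (8), (10) and (11),

$$\mathsf H(W_{j+1})-\mathsf H(W_j)\ge4\log L-2D_j(F)-3D_j(G)-O(1).$$

Fix $L$ so large that the $O(1)$ term is at most $\frac14\log L$. Summing over $j<n$ and using (8) and (9) gives

$$\log N\ge\tfrac{15}4\,n\log L-10\log B-O(1).$$

Since $L^n>\varepsilon/r$, the lemma follows. ∎

**Lemma 11.** *At scale $s$,*

$$m:=\sum_{R:\ \mu(R)\ge s^{5/2}}V(R)\lesssim s^{1/200}.$$

*Proof.* Since $m\lesssim1$, we may assume that $s$ is small and that $m\ge\sqrt s$. There are $N\lesssim s^{-7/2}$ cells in the sum. Define a measure on tuples $(R,t,x,y)$ by placing on each of these cells the measure

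$$dt|_{\text{window of }R}\otimes\frac{\mu|_R\otimes\mu|_R}{\mu(R)} .$$

It is symmetric in $x$ and $y$, and its $(t,x)$ and $(t,y)$ marginals are $\lesssim dt\otimes\mu$. The integral of $\|g\|$ against it is $m$. Since $\|g\|\lesssim1$, the tuples with $\|g\|\gtrsim m$ have mass $\gtrsim m$. They satisfy $|g(t)|+|g'(t)|\lesssim s$, so (2) gives $|g''(t)|\gtrsim m$. By symmetry, there is $\delta$ comparable to $m$ such that the tuples with $f_y''(t)-f_x''(t)\ge\delta$ have mass $\gtrsim m$.

Divide the ranges of $t$, $f_x''(t)$ and $f_y''(t)$ into intervals whose length is a small constant multiple of $\varepsilon\delta$. This splits these tuples into $\lesssim m^{-3}$ classes, one of which has mass $\gtrsim m^4$. Condition on that class, and let $\omega$ be its interval of times. Because third derivatives are $\lesssim1$, there are numbers $b_0,b_1$ with $b_1-b_0\ge\delta$ such that every tuple in the class satisfies

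$$|f_x''-b_0|\le\varepsilon\delta,\qquad|f_y''-b_1|\le\varepsilon\delta\qquad\text{on }\omega .$$

For $v\in\omega$ put

$$F(v)=\frac{f_x(v)-b_0v^2/2}{b_1-b_0},\qquad G(v)=\frac{f_y(v)-b_0v^2/2}{b_1-b_0}.$$

Extend both to $C^2$ functions on $[0,1]$ whose second derivatives are constant on each side of $\omega$. The hypotheses of Lemma 10 hold with $B\lesssim m^{-4}$ and $r=Cs/m\le1$, for a suitable $C=C(\Gamma)$. Therefore

$$s^{-7/2}\gtrsim m^{40}(m/s)^{15/4},$$

which gives $m\lesssim s^{1/175}\le s^{1/200}$. ∎

### 5.4 COMPLETING THE PROOF

*Proof of the Auxiliary Theorem.* We bound the right side of (4).

At a scale $s<\Lambda^{-100}$, the cells with $\mu(R)\ge s^{5/2}$ contribute $\lesssim s^{1/200}$ by Lemma 11. The other cells contribute $\lesssim s^{1/4}$. The sum over these scales is $\lesssim\Lambda^{-1/2}$.

There are $O(\log\Lambda)$ remaining scales. At each of them, the cells with $\mu(R)<s^2$ contribute $\lesssim\Lambda^{-1/2}$. The other cells fall into $O(\log\Lambda)$ ranges $a\le\mu(R)<2a$. By Lemma 9, each range contributes

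$$\lesssim s\,a^{-1/2}\log^{O(1)}(2/s)\sqrt{\frac a{\Lambda s^2}}\lesssim\Lambda^{-1/2}\log^{O(1)}\Lambda .$$

Summing proves the bound. ∎

*Proof of Theorem 3.* For part 1 we may assume $\Lambda\ge2\Gamma$, since the error never exceeds $1$. Let $\mu=P(I\in\cdot\mid H=1)$. Every image distribution $P_\gamma$ lies between $\mu/\Gamma$ and $\Gamma\mu$. In particular, a $\Lambda$-dense cluster has $\mu(X)\ge(\Lambda/\Gamma)\operatorname{width}(X)$.

Fix a state $h$. Write $t=\gamma_h$, and let $\gamma'$ be the prior conditioned on $H\ne h$. For fixed $\gamma'$, the score $o_\gamma(x)$ is a function $f_x(t)$ of the form (1), with

$$a_1=\alpha_h(x),\qquad a_0=o_{\gamma'}(x),\qquad q=\frac{\beta_h(x)}{\sum_k\gamma'_k\beta_k(x)} .$$

Moreover, $|\alpha_h(x)-\alpha_h(y)|=|f_x(1)-f_y(1)|\le\|f_x-f_y\|$.

Let $e_h(\gamma)$ be the function (5) for this family, with $\Lambda/\Gamma$ in place of $\Lambda$. The formula shows that it is jointly Borel in $(t,\gamma')$. Since $|c_\gamma(x)-c_\gamma(y)|\le\sum_h\gamma_h|\alpha_h(x)-\alpha_h(y)|$, inequality (3) gives

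$$\operatorname{Err}_\gamma(\mathcal X)\le\mathcal E_\Lambda(\gamma):=\Gamma^3\sum_h\gamma_he_h(\gamma).$$

Under the uniform distribution on the simplex, $t$ is independent of $\gamma'$ and has density $(K-1)(1-t)^{K-2}$. Also $(K-1)t(1-t)^{K-2}\le1$. The Auxiliary Theorem therefore gives $\mathbb E[\gamma_he_h]\lesssim\Lambda^{-1/2}(\log\Lambda)^{C_0}$. Summing over $h$ proves part 1.

For part 2, use the example of Section 1.2, with mechanisms that depend on $H$ only through the indicator of $H=1$. If $|2\gamma_1-1|\le\Lambda^{-1/2}$, the single cluster $\{x,y\}$ is $\Lambda$-dense. Its error is $2P_\gamma(x)P_\gamma(y)/6\ge2/27$. For $\Lambda\ge2$, the density of $\gamma_1$ on this interval is bounded below by a positive constant depending only on $K$. ∎

## 6 APPENDIX: PROOFS OF EXACT COARSENING AND ITS CONVERSE

*Proof of Theorem 5.* Suppose first that the overlap is finite. Theorem 3 gives $\inf_{\Lambda\in\{2,3,\dots\}}\mathcal E_\Lambda(\gamma)=0$ for almost every $\gamma$. Fix such a prior, and write $o=o_\gamma(I)$ and $c=c_\gamma(I)$.

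Consider the dyadic intervals $J$ of length $2^{-n}$ with $\rho(J)\ge\Lambda2^{-n}$. Their preimages under the score form a $\Lambda$-dense clustering. Since $|v|\ge v^2$ on $[-1,1]$,

$$\mathcal E_\Lambda(\gamma)\ge2\,\mathbb E\big[\mathbf 1\{2^n\rho(J_n(o))\ge\Lambda\}\operatorname{Var}(c\mid J_n(o))\big].$$

Let $n\to\infty$. Martingale convergence and Fatou's lemma give

$$\mathcal E_\Lambda(\gamma)\ge2\,\mathbb E\big[\mathbf 1\{o\in S\}\operatorname{Var}(c\mid o)\big].$$

This holds for every $\Lambda$, so $c=\mathbb E[c\mid o]$ almost surely on $\{o\in S\}$, as required. Since $\rho$ is absolutely continuous off $S$, the same conclusion holds with any Lebesgue-null Borel set in place of $S$.

For general positive mechanisms and an integer $\Gamma$, let $\mathcal I_\Gamma$ be the set of images at which all ratios $\beta_h/\beta_{h'}$ are at most $\Gamma$. These sets increase to $\mathcal I$. For large $\Gamma$, the distributions $P_\gamma(\cdot\mid\mathcal I_\Gamma)$ are defined and lie within a factor $\Gamma^2$ of one fixed probability measure. The proof of Theorem 3 uses only such a comparison and the form (1) of the scores. So it applies to these distributions, as does the argument above.

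Hence, for almost every $\gamma$ and $\rho$-almost every $u\in S$, the function $c_\gamma$ is almost surely constant on each $\mathcal I_\Gamma$ under the conditional law of $I$ given $o=u$. Let $\Gamma\to\infty$. ∎

*Proof of Theorem 6.* Let $o$ be the score under $P$, and let $P_u$ be the conditional law of $I$ given $o=u$. Let $E$ be the set of $u\notin S$ for which $P_u$ is not a point mass, so that $U(P)=\rho(E)$. If $\rho(E)=0$, an unconfounded model suffices. Assume $\rho(E)>0$.

Fix a countable algebra $(B_k)$ generating the Borel sets of $\mathcal I$. For $u\in E$, let $k(u)$ be the first index with $0<P_u(B_k)<1$. Put

$$B=\{x:o(x)\in E,\ x\in B_{k(o(x))}\},\qquad A=\mathcal I\setminus B .$$

Then $0<P_u(B)<1$ for $\rho$-almost every $u\in E$.

Introduce $H\in\{0,1\}$ by setting $P(H=1\mid x)=1/3$ on $A$ and $2/3$ on $B$. Let $t^*=P(H=1)\in(1/3,2/3)$. The densities $\beta_h(x)=P(h\mid x)/P(h)$, taken with respect to the law of $I$, have overlap $4$.

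For $|\tau|<1$, the map $\psi_\tau(u)=u+\tau u(1-u)$ is a diffeomorphism of $[0,1]$. Set $\alpha_h=o$ on $A$ and $\alpha_h=\psi_{h-2/3}(o)$ on $B$. At the prior $t^*$ this model generates $P$.

Now give $H=1$ the prior probability $t$. Its posterior probability is a constant $\pi(t)$ on $B$. We have $\pi(t^*)=2/3$, and $\pi(t)>t$ because $\beta_1>\beta_0$ on $B$. Thus

$$o_t=c_t=o\ \text{ on }A,\qquad o_t=\psi_{\pi(t)-2/3}(o),\quad c_t=\psi_{t-2/3}(o)\ \text{ on }B .$$

An image with score $u\in(0,1)$ therefore has causal effect $u$ if it lies in $A$, and a strictly smaller effect if it lies in $B$.

Let $q_A^t$ and $q_B^t$ be the densities of the absolutely continuous parts of $P_t(I\in A,\,o_t\in\cdot)$ and $P_t(I\in B,\,o_t\in\cdot)$. At almost every score where both are positive, both $A$ and $B$ have positive conditional probability. Hence

$$\operatorname{mix}(t)\ge\int_{\{q_A^tq_B^t>0\}}(q_A^t+q_B^t)\,du .$$

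As $t\to t^*$, the image distribution is reweighted on $A$ and $B$ by constants tending to $1$, and $\psi_{\pi(t)-2/3}$ tends to the identity in $C^1$. So both densities converge in $L^1$ to their values at $t^*$. These limits are positive $\rho$-almost everywhere on $E$. Fatou's lemma, applied along almost everywhere convergent subsequences, gives $\liminf_{t\to t^*}\operatorname{mix}(t)\ge\rho(E)$. ∎

## 7 APPENDIX: COUNTER-EXAMPLES

**Conditioning on the observational partition.** Let $\mathcal I$ be finite, and fix an observational partition with a class of at least two images. Chalupka et al. (2015) parametrize the models that induce it by $\beta$, $\gamma$ and the coordinates of $\alpha$ left free by the ties.

For almost every $(\beta,\gamma)$, each posterior $P(H\mid x)$ differs from $\gamma$. The $2|\mathcal I|$ linear functionals $\alpha\mapsto o_\gamma(x)$ and $\alpha\mapsto c_\gamma(x)$ are then linearly independent. So for $x\ne y$, the difference $c_\gamma(x)-c_\gamma(y)$ does not vanish identically on the subspace defined by the ties. By Fubini's theorem, almost every model in this parametrization gives all images distinct causal effects, and coarsening fails. For this reason our theorems fix the mechanisms first and then draw the prior.

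**Dropping positivity.** Let $H$ be binary with $P(H=1)=t$, and let $I=H$. Put $\alpha_0(0)=\alpha_1(1)=1/2$, $\alpha_1(0)=0$ and $\alpha_0(1)=1$. Both images have score $1/2$ for every $t\in(0,1)$. Their causal effects are $(1-t)/2$ and $1-t/2$, which always differ by $1/2$.
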